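# The Exact Upper-Linearizability Constant of Non-Monotone DR-Submodular Functions on Their Feasible Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2026) proved that non-negative DR-submodular functions are $1/e$-linearizable over down-closed convex sets. Their proof, like the later improvements, uses both hypotheses at infeasible points. We determine what remains when the hypotheses hold only on the feasible set. The optimal linearizability coefficient is exactly

$$\alpha_\star=(\sqrt5-2)\,e^{(\sqrt5-3)/2}=0.16112\ldots$$

A rescaled exponential map attains it, and an explicit extremal function on the simplex shows that no map does better. We then show that this linearization cannot be implemented efficiently. Above $4^{-4/3}=0.15749\ldots$, no linearizing field is linear in the objective, and every algorithm needs exponentially many queries. Thus a natural DR-submodular class is linearizable with a coefficient strictly above its approximability. If the hypotheses hold on the $\lambda$-fold dilate of the feasible set, $1\le\lambda\le2$, both constants are multiplied by $\lambda$.

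## 1. Introduction

A function class is upper-linearizable if the loss of a reparametrized action against a scaled comparator is bounded by a linear term (Pedramfar and Aggarwal, 2024). Such an inequality converts online linear optimization into static, adaptive and dynamic guarantees for a non-concave problem. Lu et al. (2026) established one for non-monotone DR-submodular functions over a down-closed convex set $\mathcal K\subseteq[0,1]^d$, with coefficient $1/e$ and the map $x\mapsto\mathbf 1-e^{-x}$. The coefficient has since been raised to $2\sqrt3-3$ (Aggarwal and Du, 2026).

These results assume that the objective is non-negative and DR-submodular on the entire cube. This can be much more than an application provides. A profit may be non-negative for every allocation within budget and very negative when everything is bought. Lu et al. in fact define DR-submodularity in their preliminaries only for pairs of points of $\mathcal K$. Their proof, which is correct under the usual cube-wide reading, also evaluates the objective outside $\mathcal K$.

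We ask how far their theorem can be strengthened by confining its hypotheses to $\mathcal K$, or to a dilate of $\mathcal K$. The question also has a sign-free form. Subtracting $\min_{\mathcal K}f$ makes any DR-submodular $f$ non-negative on $\mathcal K$, so the coefficient measures a fraction of the range of $f$ on $\mathcal K$.

We find the exact coefficient. We also find that, for this class, the existence of a linearization and the existence of an efficient algorithm have different thresholds.

**Technical Novelty.** The positive result rests on a sharp Jensen-type inequality. Its proof follows arbitrarily many comparators at once through a triangular system of differential inequalities. The matching example is the main construction. It is defined by water-filling and by recursion on the dimension, and it makes every inequality of the system tight. We prove that it is DR-submodular by reducing each Hessian entry to the corners of a box, while carrying a Schur-convexity property through the induction.

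**Table 1.** Coefficients over down-closed convex sets. Here $\mathcal K_\lambda=\lambda\mathcal K\cap[0,1]^d$ and $1\le\lambda\le2$.

| Hypotheses hold on | Methods | Reference | Attained | Impossible above |
|---|---|---|---|---|
| cube | one-query field | Lu et al. (2026) | $1/e$ | – |
| cube | maps with $h(x)\le x$ | Aggarwal and Du (2026) | $2\sqrt3-3$ | $2\sqrt3-3$ |
| cube | polynomially many queries | Chen et al. (2026) | $\chi-\varepsilon$ | $\chi$ |
| $\mathcal K_\lambda$ | **all maps and fields** | **Theorem 1** | $\lambda\alpha_\star$ | $\lambda\alpha_\star$ |
| $\mathcal K_\lambda$ | linear or efficient fields | Theorem 2, Proposition 1 | $\lambda4^{-4/3}$ | $\lambda4^{-4/3}$ |

**Summary of Contributions.**

1. *Exact coefficient (Theorem 1).* The optimal linearizability coefficient is $\lambda\alpha_\star$ for $1\le\lambda\le2$. The upper bound holds for all $\lambda\ge1$ and for randomized maps. It persists if either one of the two hypotheses is kept on the whole cube. In particular, the coefficient $1/e$ requires $\lambda>2.28$.
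2. *Separation (Theorem 2).* The optimal field is necessarily nonlinear in the objective and has no efficient estimator. No surrogate obtained by integrating values or gradients against fixed weights can reach it.
3. *Regret (Propositions 2 and 3).* At coefficient $\lambda\alpha_\star$, a learner that sees each past objective in full has dimension-free $O(\sqrt T)$ regret. A learner with subexponentially many queries has linear regret.

## 2. Related Works

**Linearization and approximation on the cube.** The exponential map goes back to measured continuous greedy (Feldman et al., 2011). After Lu et al. (2026), Aggarwal and Lu (2026) obtained $4/9$. Aggarwal and Du (2026) obtained $2\sqrt3-3$ and proved it optimal among maps with $h(x)\le x$; see also Du (2026). We use their device of averaging over comparators to cancel the field. Chen et al. (2026) characterized the optimal query-efficient ratio $\chi\in[2\sqrt3-3,\,0.4705]$ and approach it with randomized maps. The fields of Lu et al., Aggarwal and Du, and Chen et al. are all linear in the objective. None of these guarantees covers our class.

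**Correlation gaps and negative values.** Lemma 1 is a correlation-gap inequality. For non-monotone set functions that are non-negative everywhere, such inequalities were studied by Rubinstein and Singla (2017) and Chekuri and Livanos (2021). Harshaw et al. (2019) allow negative values for a monotone function minus a linear cost. We assume no such decomposition. Seeking an extremal function as the value of a martingale game is a classical idea, used in Burkholder's method and by Aumann and Hart (1986).

**Query lower bounds.** Our random partitions follow the symmetry-gap method of Vondrák (2013), and our coupling with a reference run follows Mualem and Feldman (2023). Chen et al. (2026) and Pedramfar and Aggarwal (2026) hide a set of coordinates behind a profile with matching partial derivatives. The latter paper also smooths by non-negative shifts and corrects by concave functions of the total mass. We use these tools.

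For unstructured classes, a gap between linearizability and approximability is to be expected, since small perturbations of concave functions are hard to maximize (Singer and Vondrák, 2015). Our functions are exactly DR-submodular on their domain and form a convex cone.

## 3. Preliminaries

### 3.1 Notations

Inequalities, exponentials and the product $\odot$ act coordinate-wise. We write $x\oplus y=\mathbf 1-(\mathbf 1-x)\odot(\mathbf 1-y)$, $|x|=\sum_ix_i$, and $x(S)=\sum_{i\in S}x_i$. Let

$$\Delta_n=\{x\in\mathbb R^n_{\ge0}:|x|\le1\},\qquad \Delta_n^\circ=\{x\in\mathbb R^n_{\ge0}:|x|<1\}.$$

**Constraint set.** The set $\mathcal K\subseteq[0,1]^d$ is nonempty, compact, convex and down-closed, with diameter $D$. For $\lambda\ge1$, put $\mathcal K_\lambda=\lambda\mathcal K\cap[0,1]^d$. A point of the cube lies in $\mathcal K_\lambda$ whenever it is dominated by $\sum_ic_iy_i$ with $y_i\in\mathcal K$, $c_i\ge0$ and $\sum_ic_i\le\lambda$. All our negative results use

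$$\mathcal K_{n,k}=\{x\in[0,1]^d:|x|\le k\},\qquad d=nk .$$

**Function classes.** A $C^1$ function is *DR-submodular on a set* if $\nabla f(x)\ge\nabla f(y)$ for all $x\le y$ in that set. Composition with an entrywise non-negative linear map preserves this property.

Let $\mathcal F_\lambda(\mathcal K)$ consist of the $C^1$ functions on $[0,1]^d$ that are non-negative and DR-submodular on $\mathcal K_\lambda$. We write $M_1$ for a bound on $\|\nabla f\|$ over $\mathcal K$. Such functions are concave along non-negative directions in $\mathcal K_\lambda$, so

$$\langle\nabla f(y),y-x\rangle\le f(y)-f(x)\le\langle\nabla f(x),y-x\rangle\qquad(x\le y\text{ in }\mathcal K_\lambda).\tag{1}$$

They also satisfy $f(ty)\ge tf(y)$ for $y\in\mathcal K$ and $t\in[0,1]$.

The two *restricted classes* consist of the $C^\infty$ members of $\mathcal F_\lambda(\mathcal K)$ that are, respectively, non-negative on the whole cube or DR-submodular on the whole cube. Each negative result below holds for each restricted class.

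### 3.2 Problem Setting and Regret

An adversary fixes $f_1,\dots,f_T$. In round $t$ the learner plays $\hat x_t\in\mathcal K$ and then receives information about $f_t$. Its $\alpha$-regret on an interval $I$ of rounds is

$$\alpha\max_{y\in\mathcal K}\sum_{t\in I}f_t(y)-\mathbb E\sum_{t\in I}f_t(\hat x_t).$$

Static regret takes $I=[T]$, and adaptive regret takes the worst interval. In our lower bounds, a query returns the exact value and gradient at any point of the cube.

### 3.3 Linearizability

**Definition 1** (Pedramfar and Aggarwal, 2024). A class $\mathcal F$ is *$\alpha$-linearizable* over $\mathcal K$ if there are a map $h:\mathcal K\to\mathcal K$ and a field $\mathfrak g:\mathcal F\times\mathcal K\to\mathbb R^d$ such that

$$\alpha f(y)-f(h(x))\le\langle\mathfrak g(f,x),y-x\rangle\qquad(f\in\mathcal F,\ x,y\in\mathcal K).\tag{2}$$

We have absorbed the usual scaling parameter into $\mathfrak g$. For a *randomized map*, $h(x)$ is a random point whose law does not depend on $f$, and $f(h(x))$ is replaced by its expectation. The field is *affine* if $\mathfrak g(\cdot,x)$ commutes with finite convex combinations. Every field that is linear in $f$ is affine.

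## 4. The Optimal Linearizability Coefficient is $\lambda\alpha_\star$

The function $s(1-s)e^{-s}$ has derivative $(s^2-3s+1)e^{-s}$. Its maximum on $[0,1]$ is therefore $\alpha_\star$, attained at $s_\star=(3-\sqrt5)/2$. This function is the limit of $q_n(s/n)$, where

$$q_m(t)=mt(1-t)^{m-2}(1-mt),\qquad q_1(t)=t .$$

The first lemma bounds every objective from below by this profile. The second constructs a function that has exactly the profile $q_n$.

**Lemma 1 (Jensen-type inequality).** *Let $1\le\lambda\le2$ and $f\in\mathcal F_\lambda(\mathcal K)$. For every finitely supported random point $Y$ of $\mathcal K$ and every $s\in[0,1]$,*

$$f\big(\mathbf 1-e^{-\lambda s\,\mathbb EY}\big)\ \ge\ \lambda\,s(1-s)e^{-s}\;\mathbb Ef(Y).$$

**Lemma 2 (Extremal function).** *For every $n\ge1$ there is a non-negative, $C^1$, DR-submodular function $U_n$ on $\Delta_n^\circ$ with*

$$U_n(te_i)=t\quad(0\le t<1,\ i\in[n]),\qquad U_n(t\mathbf 1)=q_n(t)\quad(0\le t<1/n).$$

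The proofs are in Appendices B and C.

**Theorem 1 (Main Theorem).**

*(a) Let $1\le\lambda\le2$. For every $\mathcal K$, the class $\mathcal F_\lambda(\mathcal K)$ is $\lambda\alpha_\star$-linearizable with $h(x)=\mathbf 1-e^{-\lambda s_\star x}$ and $\|\mathfrak g(f,x)\|\le M_1$.*

*(b) Let $\lambda\ge1$ and $\alpha>\lambda\alpha_\star$. If $n$ is large enough and $k$ is large enough in terms of $n$, then neither restricted class is $\alpha$-linearizable over $\mathcal K_{n,k}$, even with a randomized map.*

**Remark 1.** The value $U_n(x)$ is the winning probability of the following strategy. Choose the level $\tau$ at which raising all smaller coordinates to $\tau$ would give total mass one. Move each smaller coordinate to $0$ or $\tau$ by an independent fair bet. Lose if all these bets succeed, and otherwise delete the zeros and repeat. A sole survivor of size $t$ wins with probability $t$, and having no survivor loses.

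*Proof of Theorem 1.* (a) Since $\lambda s_\star<1$, the map $h$ is 1-Lipschitz and $h(x)\le x$. Hence $h$ maps $\mathcal K$ into itself, and $f\circ h$ is $M_1$-Lipschitz on $\mathcal K$.

Fix $f$, $x$ and a finite set $N\subseteq\mathcal K$, and put $\alpha=\lambda\alpha_\star$. Let $Y$ range over the random points of $N$. The minimax theorem and Lemma 1 give

$$\begin{aligned}
&\min_{\|g\|\le M_1}\ \max_{y\in N}\ \big[\alpha f(y)-f(h(x))-\langle g,y-x\rangle\big]\\
&\qquad=\max_Y\big[\alpha\,\mathbb Ef(Y)-f(h(x))-M_1\|\mathbb EY-x\|\big]\\
&\qquad\le\max_Y\big[f(h(\mathbb EY))-f(h(x))-M_1\|\mathbb EY-x\|\big]\le0 .
\end{aligned}$$

Thus any finitely many of the constraints (2) have a common solution in the ball of radius $M_1$. By compactness, all of them do. Let $\mathfrak g(f,x)$ be the solution of least norm.

(b) Fix a small $\varepsilon>0$. Lemma 5 in Appendix A turns $U_n$ into a smooth function $W$ on the orthant with $|W(a)-U_n((1-\varepsilon)a)|\le\varepsilon$ on $\Delta_n$. We take the version of $W$ that matches the restricted class. For a partition $\Pi=(S_1,\dots,S_n)$ of $[d]$ into sets of size $k$, put

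$$f_\Pi(z)=\lambda\,W\Big(\frac{z(S_1)}{\lambda k},\dots,\frac{z(S_n)}{\lambda k}\Big).$$

The inner map is non-negative and linear, and it sends $\mathcal K_\lambda$ into $\Delta_n$. So $f_\Pi$ belongs to the restricted class. Moreover, $f_\Pi(\mathbf 1_{S_i})\ge1-(1+\lambda)\varepsilon$.

The feasible points $\mathbf 1_{S_1},\dots,\mathbf 1_{S_n}$ have average $x=\mathbf 1/n$. Averaging (2) over them cancels the field:

$$\alpha\big(1-(1+\lambda)\varepsilon\big)\le f_\Pi(h(x))\qquad\text{for every }\Pi.\tag{3}$$

Now choose $\Pi$ uniformly and fix $z\in\mathcal K_{n,k}$. Each argument of $W$ has mean $t=|z|/(\lambda nk)\le1/n$. By Lemma 4, it is within $k^{-1/3}$ of $t$ except with probability $2e^{-2k^{1/3}}$. Since $W$ is Lipschitz on $\Delta_n$,

$$\mathbb E f_\Pi(z)\le\lambda W(t\mathbf 1)+o(1)\qquad(k\to\infty),$$

uniformly in $z$. For $s\in[0,1]$ we have $q_n(s/n)\le(1-1/n)^{-2}s(1-s)e^{-s}$. As $h(x)$ is independent of $\Pi$, taking expectations in (3) yields

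$$\alpha\big(1-(1+\lambda)\varepsilon\big)\le\lambda(1-1/n)^{-2}\alpha_\star+\lambda\varepsilon+o(1).$$

This fails for small $\varepsilon$, large $n$, and then large $k$. ∎

**Remark 2 (Where $1/e$ survives).** By part (b), the coefficient $1/e$ is impossible for $\lambda<1/(e\alpha_\star)=2.283\ldots$. The case $\lambda=1$ shows that the theorem of Lu et al. needs the cube-wide reading of their definition, or at least hypotheses well beyond $\mathcal K$.

Their theorem does hold for $\lambda=3$. Let $p(t)=(\mathbf 1-e^{-tx})\oplus y$ for $t\le1$. Then $p\oplus x\in\mathcal K_3$, and (1) gives

$$\tfrac{d}{dt}f(p)\ge f(p\oplus x)-f(p)\ge-f(p).$$

Hence $f(p(t))\ge e^{-t}f(y)$, which is the bound their proof takes from their Lemma 1. The rest of their argument uses only (1) on $\mathcal K_2$ and $f(\mathbf 0)\ge0$.

## 5. The Optimal Field is Neither Linear nor Efficient

The field in Theorem 1 comes from a minimax argument and depends on all the values of $f$ on $\mathcal K$. We now show that no explicit surrogate of the usual kind can replace it. Put $\alpha_\circ=4^{-4/3}<\alpha_\star$. The following lemma is proved in Appendix D.

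**Lemma 3 (Hidden family).** *Fix $\lambda\ge1$, $\alpha>\lambda\alpha_\circ$ and one of the restricted classes. There are $\delta,c>0$ such that, for every large $n$, there is a constant $C$ with the following property. For every $k$, the class over $\mathcal K_{n,k}$ contains a function $f_\varnothing$, and a function $f_S$ for each $k$-set $S\subseteq[d]$, such that:*

1. *$\alpha f_S(\mathbf 1_S)\ge\max_{\mathcal K_{n,k}}f_\varnothing+2\delta$.*
2. *For each fixed $z\in[0,1]^d$ and uniformly random $S$, we have $f_S=f_\varnothing$ near $z$ except with probability at most $p=e^{-4ck}$.*
3. *On the cube, the partial derivatives of order $j=0,1,2$ of these functions are at most $Ck^{-j}$ in absolute value.*

**Theorem 2 (Separation).** *Let $\lambda\ge1$ and $\alpha>\lambda\alpha_\circ$. There is $c>0$ such that the following holds for large $n$ and for $k$ large in terms of $n$. If $(h,\mathfrak g)$ is an $\alpha$-linearization of a restricted class over $\mathcal K_{n,k}$, possibly with a randomized map, then:*

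*(a) $\mathfrak g$ is not affine;*

*(b) $\mathfrak g$ has no unbiased estimator that makes at most $e^{ck}$ queries and has norm at most $e^{ck}$.*

*For $1\le\lambda\le2$ and $\lambda\alpha_\circ<\alpha\le\lambda\alpha_\star$, such linearizations exist by Theorem 1.*

*Proof.* Let $x=\mathbf 1/n$, let $S$ be uniform, and put $\sigma_S=\mathbf 1_S-x$, so that $\mathbb E\sigma_S=\mathbf 0$. By Lemma 3,

$$\mathbb E\big[\alpha f_S(\mathbf 1_S)-f_S(h(x))\big]\ge2\delta-2Cp.\tag{4}$$

(a) We perturb the family so that it is exactly uncorrelated with $\sigma_S$. By symmetry, $\mathbb E[\sigma_S\sigma_S^{\top}]$ is $\gamma$ times the orthogonal projection onto $\mathbf 1^\perp$. Comparing traces gives $\gamma=\frac{k(d-k)}{d(d-1)}\ge\frac1{2n}$. Define

$$r(z)=\mathbb E[f_S(z)\sigma_S]=\mathbb E[(f_S-f_\varnothing)(z)\,\sigma_S]\in\mathbf 1^\perp,\qquad \psi_S(z)=\gamma^{-1}\langle\sigma_S,r(z)\rangle .$$

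By items 2 and 3, each coordinate of $r$ and its second partial derivatives are bounded by $2Cp$. Hence $\psi_S$ and its second partial derivatives are bounded by $\zeta=4ndCp$. Set

$$\tilde f_S(z)=f_S(z)-\psi_S(z)+\zeta\,(d^2+1-|z|^2).$$

The difference $\tilde f_S-f_S$ is smooth, non-negative and DR-submodular on the whole cube. So $\tilde f_S$ lies in the same restricted class. The difference is also at most $\zeta(d^2+2)=o(1)$.

For every $z$, we have $\mathbb E[\tilde f_S(z)\sigma_S]=r(z)-r(z)=\mathbf 0$. Equivalently, $\mathbb E[\tilde f_S\mid i\in S]=\mathbb E[\tilde f_S]$ as functions, for every $i$. If $\mathfrak g$ is affine, it follows that

$$\mathbb E[\mathfrak g_i(\tilde f_S,x)\mid i\in S]=\mathbb E[\mathfrak g_i(\tilde f_S,x)]\qquad\text{for every }i.$$

Therefore $\mathbb E\langle\mathfrak g(\tilde f_S,x),\sigma_S\rangle=0$. Averaging (2) for $f=\tilde f_S$ and $y=\mathbf 1_S$ now contradicts (4) for large $k$.

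(b) Run the estimator at $x$ on $f_S$ and on $f_\varnothing$ with the same randomness, and call the outputs $\hat g_S$ and $\hat g_\varnothing$. The second run is independent of $S$, so $\mathbb E\langle\hat g_\varnothing,\sigma_S\rangle=0$. Applying item 2 to its queries shows that the two runs coincide except with probability $e^{ck}p$. Thus

$$\mathbb E\langle\mathfrak g(f_S,x),\sigma_S\rangle=\mathbb E\langle\hat g_S-\hat g_\varnothing,\sigma_S\rangle\le2\sqrt d\,e^{2ck}p=o(1).$$

Together with (2), this again contradicts (4). ∎

For completeness, we record that Theorem 2 cannot be extended to $\alpha=\lambda\alpha_\circ$. Appendix E proves this by reweighting the estimator of Lu et al.

**Proposition 1.** *For $1\le\lambda\le2$, the class $\mathcal F_\lambda(\mathcal K)$ is $\lambda\alpha_\circ$-linearizable with a field that is linear in $f$. One feasible query to an unbiased gradient oracle of norm at most $B_1$ gives an unbiased estimate of this field of norm at most $B_1$.*

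## 6. Regret Results

**Proposition 2 (Upper bounds).** *Let $1\le\lambda\le2$ and $f_1,\dots,f_T\in\mathcal F_\lambda(\mathcal K)$. A learner that sees all of $f_t$ after round $t$ can achieve adaptive $\lambda\alpha_\star$-regret at most $M_1D\sqrt T$. With one stochastic gradient query per round, adaptive $\lambda\alpha_\circ$-regret at most $B_1D\sqrt T$ is achievable.*

*Proof.* We use the reduction of Pedramfar and Aggarwal (2024) with projected gradient ascent (Zinkevich, 2003). Play $h(x_t)$, and let $x_{t+1}$ be the projection of $x_t+\eta g_t$ onto $\mathcal K$. Here $g_t$ is the field of Theorem 1 or the estimate of Proposition 1. Its norm is at most $G=M_1$ or $G=B_1$, respectively. For $y\in\mathcal K$,

$$2\eta\langle g_t,y-x_t\rangle\le\|x_t-y\|^2-\|x_{t+1}-y\|^2+\eta^2G^2 .$$

Sum over an interval with $\eta=D/(G\sqrt T)$, take expectations, and apply (2). ∎

**Proposition 3 (Lower bound).** *In the setting of Lemma 3, let $k$ be large. Suppose a randomized learner makes at most $Q$ queries in $T$ rounds, where $Q+T\le e^{ck}$. Then its static $\alpha$-regret is at least $\delta T$ on some constant sequence $f_t=f_S$. On these instances $M_1D$ is bounded independently of $k$.*

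*Proof.* Couple the runs on $f_S$ and $f_\varnothing$. Except with probability $(Q+T)p$, the two functions agree near every query and action of the run on $f_\varnothing$. On that event the runs coincide, and each reward is at most $\max_{\mathcal K}f_\varnothing$. The regret averaged over $S$ is therefore at least

$$T\big(2\delta-2C(Q+T)p\big)\ge\delta T.$$

Finally, we may take $M_1=C\sqrt{n/k}$, and $D\le\sqrt{2k}$. ∎

The sequence is constant, so the bound also applies to adaptive regret and to dynamic regret with path length zero. It covers all four feedback models of Lu et al. The proof allows queries before acting, so $T=1$ gives the offline lower bound.

## 7. Conclusion and Future Work

**Conclusions.** When non-negativity and diminishing returns hold only on the feasible set, the optimal linearizability coefficient is $\alpha_\star$, and an exponential map attains it. This coefficient is strictly larger than what any subexponential-query algorithm or any field linear in the objective can achieve. The query algorithm in the linearization framework is therefore a separate requirement that can lower the coefficient.

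**Limitations and Future Work.** Our results do not change the known coefficients under cube-wide hypotheses, and we do not know whether a similar separation occurs there. For $\lambda>2$ we do not determine the optimal coefficient. In particular, we locate the dilation at which $1/e$ becomes attainable only within $[2.28,3]$. Theorem 1(b) limits linearizations, but it does not limit other learners that see entire objectives.

## Appendix A. Useful Lemmas

**Lemma 4** (Hoeffding, 1963). *The mean of $k$ samples drawn without replacement from a population in $[0,1]$ exceeds the population mean by at least $a$ with probability at most $e^{-2ka^2}$. The same bound holds for the lower tail.*

**Lemma 5 (Smoothing and extension).** *Let $U$ be $C^1$, non-negative and DR-submodular on $\Delta_n^\circ$, and let $0<\varepsilon<1$. There is a $C^\infty$ function $W$ on $\mathbb R^n_{\ge0}$ with the following properties.*

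1. *On $\Delta_n$, it is non-negative and DR-submodular, and $|W(x)-U((1-\varepsilon)x)|\le\varepsilon$.*
2. *On the whole orthant it is, at our choice, either non-negative or DR-submodular.*
3. *It depends only on $|x|$ where $|x|\ge2$. If $U$ depends only on $|x|$ where $x_n\le2\varepsilon^2$, then $W$ depends only on $|x|$ where $x_n\le\varepsilon^2$.*

*Proof.* Let $\xi$ have a smooth density compactly supported in $(0,\eta)^n$, where $\eta\le\varepsilon^2/(2n)$. The function $V(x)=\mathbb EU((1-\varepsilon)x+\xi)$ is defined, smooth, non-negative and DR-submodular for $x\ge\mathbf 0$ with $|x|\le1+\varepsilon$. For small $\eta$, uniform continuity gives the approximation in item 1.

Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to $1$ up to $1+\varepsilon/3$, and equal to $0$ from $1+2\varepsilon/3$ on. Let $\omega$ be smooth, with $\omega=0$ on $(-\infty,1]$ and $\omega''>0$ on $(1,\infty)$. Put

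$$W(x)=\kappa(|x|)V(x)-\Lambda\,\omega(|x|).$$

For $\Lambda=0$ this is non-negative. For any $\Lambda\ge0$, its Hessian entries are non-positive outside the compact band $1+\varepsilon/3\le|x|\le1+2\varepsilon/3$. On the band, $\omega''$ has a positive lower bound, so a large $\Lambda$ makes the entries non-positive there too. Item 3 follows from the formula for $W$. ∎

## Appendix B. Proof of Lemma 1

Write $b_{m,j}(t)=\binom mjt^j(1-t)^{m-j}$. Then $q_m=b_{m,1}-2b_{m,2}$, and differentiation gives $tb_{m,j}'=m(b_{m,j}-b_{m-1,j})$. Hence

$$tq_m'=m(q_m-q_{m-1}),\qquad q_m(1/m)=0\qquad(m\ge2).\tag{5}$$

By continuity, we may assume that $s>0$ and that $Y$ has rational probabilities. Then $Y$ is uniform on a list $y_1,\dots,y_n$, and repeating the list makes $n$ arbitrarily large. For $A\subseteq[n]$ and $t\in[0,1]$, let

$$p_A(t)=\bigoplus_{i\in A}ty_i .$$

This point lies in $\mathcal K_\lambda$ if $t|A|\le\lambda$. The product rule gives $tp_A'=\sum_{i\in A}(p_A-p_{A\setminus i})$, and $p_{A\setminus i}\le p_A$. Let $a_m(t)$ be the average of $f(p_A(t))$ over all sets $A$ of size $m$. By the left inequality in (1),

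$$ta_m'\le m(a_m-a_{m-1})\qquad(m\ge2,\ 0<t\le\lambda/m).$$

The assumption $\lambda\le2$ ensures that $t\le1$ in this range.

Put $r_m(t)=a_m(t)-\lambda q_m(t/\lambda)\,\mathbb Ef(Y)$. Since $f(ty)\ge tf(y)$, we have $r_1\ge0$ on $[0,1]$. Let $m\ge2$ and suppose $r_{m-1}\ge0$ on $(0,\lambda/m]$. On that interval, (5) gives

$$(t^{-m}r_m)'\le-mt^{-m-1}r_{m-1}\le0 .$$

At the right endpoint, $r_m(\lambda/m)=a_m(\lambda/m)\ge0$. Thus $r_m\ge0$ on $(0,\lambda/m]$, and the induction continues.

Taking $m=n$ and $t=\lambda s/n$ yields

$$f\Big(\bigoplus_{i=1}^n\frac{\lambda s}{n}y_i\Big)\ge\lambda s(1-s)(1-s/n)^{n-2}\,\mathbb Ef(Y).$$

As $n\to\infty$, the point on the left tends to $\mathbf 1-e^{-\lambda s\mathbb EY}$. ∎

## Appendix C. Proof of Lemma 2

**Construction.** For $x\in\Delta_n^\circ$, let $\tau(x)$ be the unique solution of $\sum_i\max\{x_i,\tau\}=1$. Set $U_0=0$ and $U_1(t)=t$.

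Let $n\ge2$. For a nonempty $L\subseteq[n]$, write $H=[n]\setminus L$, $m=|L|$ and $\tau_L=(1-|x_H|)/m$. For $x_H\ge\mathbf 0$ with $|x_H|<1$, define

$$P_L(x)=\sum_{A\subsetneq L}\ \prod_{l\in A}\frac{x_l}{\tau_L}\prod_{l\in L\setminus A}\Big(1-\frac{x_l}{\tau_L}\Big)\;U_{|H|+|A|}\big(x_H,\underbrace{\tau_L,\dots,\tau_L}_{|A|}\big).\tag{6}$$

Set $U_n(x)=P_L(x)$ with $L=\{i:x_i<\tau(x)\}$, which is nonempty.

We study $P_L$ on the convex cell

$$C_L=\{x:\ |x_H|<1,\ \ 0\le x_l\le\tau_L\ (l\in L),\ \ x_j\ge\tau_L\ (j\in H)\}.$$

For fixed $x_H$, the *fibre* of $C_L$ is the box $[0,\tau_L]^L$. Its *top corner*, where every $x_l$ equals $\tau_L$, has total mass one. All its other points lie in $\Delta_n^\circ$ and have $\tau(x)=\tau_L$. On a fibre, $P_L$ and its partial derivatives are multi-affine in $x_L$. Equalities and signs can therefore be checked at the corners.

Call a function *piecewise rational* if finitely many polyhedra cover its domain and, on each, it agrees with a rational function that has no pole in that part of the domain. This property is preserved by sums, products and affine substitutions. It implies smoothness off finitely many hyperplanes.

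We prove the following by induction on $n$.

- **(I1)** $U_n$ is symmetric, non-negative, piecewise rational and $C^1$, and $U_n(x,0)=U_{n-1}(x)$.
- **(I2)** If $x_l\le\tau(x)$, then $U_n$ is affine in $x_l$ on $[0,\tau(x)]$, within $\Delta_n^\circ$.
- **(I3)** $U_n$ is DR-submodular.
- **(I4)** If $x_l\le\tau(x)$ and $x_l\le x_j$, then $\partial_lU_n(x)\le\partial_jU_n(x)$.

They are clear for $n=1$. Assume them in all dimensions below $n$. Then each $P_L$ is $C^1$ and piecewise rational, and it is non-negative on $C_L$.

**Step 1: Lower faces.** Let $x\in C_L$ have $x_l=0$ with $l\in L$, and delete this coordinate to obtain $x'$. Then $\sum_i\max\{x_i',\tau_L\}=1-\tau_L$, so $\tau(x')>\tau_L$. By (I2), the function $U_{n-1}(x_H,\cdot)$ is multi-affine on $[0,\tau_L]^{L\setminus l}$. By (I1), it has the same corner values as $P_L$. Therefore

$$P_L=U_{n-1}\quad\text{on }C_L\cap\{x_l=0\}.\tag{7}$$

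This convex set has dimension $n-1$. So the partial derivatives in directions other than $l$ also agree on it.

**Step 2: The top corner.** Let $z$ be the top corner over $x_H$. Let $w\in\Delta_{n-1}^\circ$ be $z$ with one coordinate of $L$ deleted, so that $1-|w|=\tau_L$. Define

$$R(y)=\frac{U_{n-1}(y)}{1-|y|}\qquad(y\in\Delta_{n-1}^\circ).$$

We have $P_L(z)=0$. Affinity in $x_l$ and (7) give $\partial_lP_L(z)=-R(w)$ for every $l\in L$. Differentiating the identity $P_L(z)=0$ in $x_j$, for $j\in H$, gives $\partial_jP_L(z)=\frac1m\sum_{l\in L}\partial_lP_L(z)$. Hence

$$\nabla P_L(z)=-R(w)\,\mathbf 1 .\tag{8}$$

**Step 3: Gluing.** A point $x\in\Delta_n^\circ$ lies in $C_L$ exactly when

$$\{i:x_i<\tau(x)\}\subseteq L\subseteq\{i:x_i\le\tau(x)\}.$$

It thus suffices to compare $P_L$ with $P_{L\cup i}$ on a fibre of $C_L$ where $i\in H$ and $x_i=\tau_L$. There $\tau_{L\cup i}=\tau_L$, and (6) shows that the two functions agree on the fibre. So their derivatives in the directions of $L$ agree.

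The remaining derivatives are multi-affine in $x_L$. They agree at every corner with a zero coordinate, by Step 1. They agree at the top corner because, by (8), both gradients are multiples of $\mathbf 1$, and these gradients have the same entries in $L$.

The pieces therefore glue to a $C^1$ function, and $U_n=P_L$ on $C_L\cap\Delta_n^\circ$ for every $L$. Together with (7) and the symmetry of the construction, this proves (I1) and (I2).

**Step 4: Diminishing returns.** Fix $x_H$ with $x_j>\tau_L$ for all $j\in H$. Take it off finitely many hyperplanes, so that the coefficients of $P_L$ as a polynomial in $x_L$ are smooth near $x_H$. We show that every Hessian entry is non-positive at every corner of the fibre.

Consider first the top corner. Write

$$R_a=\partial_aR(w)=\frac{U_{n-1}(w)+\tau_L\,\partial_aU_{n-1}(w)}{\tau_L^2}.$$

By concavity, $U_{n-1}(w)+t\,\partial_aU_{n-1}(w)\ge U_{n-1}(w+te_a)\ge0$ for $0\le t<\tau_L$. Hence $R_a\ge0$. Let $R_\circ$ be the common value of $R_a$ on the $m-1$ coordinates of $w$ that come from $L$, with $R_\circ=0$ if $m=1$. Since $\tau(w)>\tau_L$, property (I4) for $U_{n-1}$ gives

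$$R_j\ge R_\circ\ge0\qquad(j\in H).\tag{9}$$

For $l\in L$ we have $\partial_{ll}P_L=0$. For $a\ne l$, the function $\partial_aP_L$ is affine in $x_l$. Along the edge through $z$, it equals $-R(w)$ at $x_l=\tau_L$ and $\partial_aU_{n-1}(w)$ at $x_l=0$. So

$$\partial_{al}P_L(z)=-R_a\le0 .$$

For $i,j\in H$, possibly equal, differentiate the identity $\partial_jP_L(z)=-R(w)$ in $x_i$. Since $\partial\tau_L/\partial x_i=-1/m$,

$$\partial_{ij}P_L(z)-\frac1m\sum_{l\in L}\partial_{jl}P_L(z)=-R_i+\frac{m-1}{m}R_\circ .$$

By the previous formula and (9),

$$\partial_{ij}P_L(z)=-R_i-R_j+\frac{m-1}mR_\circ\le0 .$$

Now consider an entry $\partial_{ab}P_L$ at an arbitrary corner. It does not depend on the coordinates in $L\cap\{a,b\}$, so we may raise those to $\tau_L$. If this leads to the top corner, we are done. Otherwise $x_l=0$ for some $l\in L\setminus\{a,b\}$. On the relative interior of that face of the fibre, the entry is non-positive by (7) and (I3). By continuity it is non-positive at the corner.

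Thus $U_n$ is smooth with non-positive Hessian entries off finitely many hyperplanes. If $x\le y$ and $x$ is off these hyperplanes, the segment $[x,y]$ meets them in finitely many points. Continuity of the gradient gives $\nabla U_n(x)\ge\nabla U_n(y)$. All other pairs are limits of such pairs. This proves (I3).

**Step 5: Ordering of the derivatives.** Take $L=\{i:x_i\le\tau(x)\}$, $l\in L$, and $j\ne l$ with $x_j\ge x_l$.

If $j\in L$, symmetry and multi-affinity give

$$\partial_jP_L-\partial_lP_L=(x_l-x_j)\,\partial_{jl}P_L\ge0 .$$

If $j\in H$, the difference $\partial_jP_L-\partial_lP_L$ is non-increasing in $x_l$, by (I3) and $\partial_{ll}P_L=0$. We may therefore assume $x_l=\tau_L$ and check the corners. At the top corner the difference vanishes by (8). At any other corner, some other coordinate of $L$ is zero, and the difference is non-negative by Step 1 and (I4) for $U_{n-1}$. This proves (I4) and completes the induction.

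**Step 6: Values.** Property (I1) gives $U_n(te_i)=t$. For the diagonal, let $n\ge2$ and $u(t)=P_{[n]}(t\mathbf 1)$, which equals $U_n(t\mathbf 1)$ for $t<1/n$. Multi-affinity, (7) and induction give

$$tu'=n(u-q_{n-1}),\qquad u(1/n)=0 .$$

By (5), the function $t^{-n}(u-q_n)$ is constant on $(0,1/n]$ and vanishes at $1/n$. Hence $u=q_n$. ∎

## Appendix D. Proof of Lemma 3

**The profile.** Let

$$v(s)=\frac{(1-s)-(1-s)^4}{3},\qquad \rho(u)=\begin{cases}(1+16u^3)/3,&u\le1/2,\\ u/(1-u),&1/2\le u<1.\end{cases}$$

The maximum of $v$ on $[0,1]$ is $\alpha_\circ$, attained where $(1-s)^3=1/4$. The function $\rho$ is increasing and $C^1$, with $\rho(1/2)=1$ and $\rho'(1/2)=4$. On $\Delta_2^\circ$, define

$$\phi(s,u)=\begin{cases}v(s)+uv'(s),&s+2u\le1,\\ (1-s-u)\,\rho(u),&s+2u\ge1.\end{cases}$$

On the line $s+2u=1$, both formulas have value $u\rho(u)$ and gradient $\big(-\rho(u),(32u^3-1)/3\big)$. So $\phi$ is $C^1$. Its second derivatives are:

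| Region | $\phi_{ss}$ | $\phi_{su}$ | $\phi_{uu}$ |
|---|---|---|---|
| $s+2u<1$ | $-4(1-s)(1-s-2u)$ | $-4(1-s)^2$ | $0$ |
| $s+2u>1$, $u<1/2$ | $0$ | $-\rho'(u)$ | $32u(1-s-2u)$ |
| $u>1/2$ | $0$ | $-\rho'(u)$ | $-2s/(1-u)^3$ |

All are non-positive, so $\phi$ is DR-submodular. The second formula is non-negative. The first interpolates linearly in $u$ between $v(s)\ge0$ and the value on the line. Thus $\phi\ge0$. Finally,

$$\phi(0,u)=u,\qquad \phi_s(s,0)=\phi_u(s,0)=v'(s).\tag{10}$$

**Flattening.** For small $\varepsilon>0$, let

$$J(s,u)=\big(s+\min\{u,2\varepsilon^2\},\ \max\{u-2\varepsilon^2,0\}\big).$$

This map preserves order and total mass. By (10), we have $\nabla(\phi\circ J)=(\nabla\phi)\circ J$ on both sides of $u=2\varepsilon^2$. So $\phi\circ J$ is $C^1$, non-negative and DR-submodular. It equals $v(s+u)$ for $u\le2\varepsilon^2$.

Let $\Phi$ be the function that Lemma 5 produces from $\phi\circ J$, in the version matching the restricted class. Then $\Phi(s,u)=\Phi(s+u,0)$ whenever $u\le\varepsilon^2$ or $s+u\ge2$. For $S=\varnothing$ and for each $k$-set $S$, put

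$$f_S(z)=\lambda\,\Phi\Big(\frac{|z|-z(S)}{\lambda k},\frac{z(S)}{\lambda k}\Big).$$

These functions belong to the restricted class.

**Item 1.** On $\mathcal K_{n,k}$ we have $f_\varnothing\le\lambda(\alpha_\circ+\varepsilon)$. Put $u_0=(1-\varepsilon)/\lambda-2\varepsilon^2$. The function $s\mapsto\phi(s,u_0)$ is concave and non-negative on $[0,\varepsilon]$, and it equals $u_0$ at zero. Therefore

$$f_S(\mathbf 1_S)\ge\lambda\big(\phi(2\varepsilon^2,u_0)-\varepsilon\big)\ge\lambda\big((1-2\varepsilon)u_0-\varepsilon\big).$$

The right side tends to $1$ as $\varepsilon\to0$. Since $\alpha>\lambda\alpha_\circ$, we can fix $\varepsilon$ and $\delta$, independently of $n$ and $k$, so that item 1 holds.

**Item 2.** Let $n\ge4/\varepsilon^2$. If $|z|>2\lambda k$, then $f_S=f_\varnothing$ near $z$ for every $S$. Otherwise $z(S)/k$ has mean at most $2\lambda/n\le\lambda\varepsilon^2/2$. By Lemma 4, it is strictly below $\lambda\varepsilon^2$ except with probability $e^{-k\varepsilon^4/2}$. When it is, $f_S=f_\varnothing$ near $z$. Take $c=\varepsilon^4/8$.

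**Item 3.** The arguments of $\Phi$ lie in $[0,n]^2$, and $\Phi$ does not depend on $k$. The chain rule gives the bounds. ∎

## Appendix E. Proof of Proposition 1

Fix $x,y\in\mathcal K$ and let $t_\circ=1-4^{-1/3}$. For $0\le t\le t_\circ$, put

$$X=\mathbf 1-e^{-\lambda tx},\qquad\theta=\frac{\lambda(1-t)}2\le1,\qquad Z=X\oplus\theta y,\qquad G_t=\lambda\nabla f(X)\odot e^{-\lambda tx}.$$

Let $a(t)=f(X)$ and $b(t)=f(Z)$. Since $\lambda t_\circ<1$, we have $X\in\mathcal K$. Since $\lambda t+2\theta=\lambda$, both $Z$ and $Z\oplus\theta x$ lie in $\mathcal K_\lambda$.

We have $a'=\langle G_t,x\rangle$ and $\langle G_t,y\rangle=\frac{2}{1-t}\langle\nabla f(X),Z-X\rangle$. Differentiating $\mathbf 1-Z=(\mathbf 1-X)\odot(\mathbf 1-\theta y)$ gives

$$(1-t)Z'=2\big((Z\oplus\theta x)-Z\big)-(Z-X).$$

Now (1) and $f(Z\oplus\theta x)\ge0$ imply

$$a'+\langle G_t,y-x\rangle\ge\frac{2(b-a)}{1-t},\qquad b'\ge\frac{a-3b}{1-t}.$$

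Let $\nu=4^{-1/3}/(1-t)\le1$, $w=(2\nu+\nu^4)/3$ and $\mu=2(\nu-\nu^4)/3$. These weights are non-negative and satisfy $(1-t)w'=2w-\mu$ and $(1-t)\mu'=3\mu-2w$. Hence

$$(wa+\mu b)'\ge-w\,\langle G_t,y-x\rangle .$$

At $t_\circ$ we have $w=1$ and $\mu=0$. At zero we have $a\ge0$, $\mu=4^{-1/3}/2$ and $b\ge\lambda f(y)/2$. Integration gives

$$\lambda\alpha_\circ f(y)-f\big(\mathbf 1-e^{-\lambda t_\circ x}\big)\le\Big\langle\int_0^{t_\circ}w(t)\,G_t\,dt,\ y-x\Big\rangle .$$

The field on the right is linear in $f$ and independent of $y$. To estimate it, draw $t$ uniformly from $[0,t_\circ]$ and return $t_\circ w(t)G_t$, with $\nabla f(X)$ replaced by the oracle's answer. The norm of the output is at most $\lambda t_\circ B_1\le B_1$. ∎
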